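# Near-Optimal Reduction of Second-Order Network Systems with Topology Preservation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper shows that a second-order network can be reduced to a size close to its number of slow modes without creating new interconnections. Consider a connected network with $n$ vertices and squared natural frequencies $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, whose masses and spring constants each vary by a factor of at most $U$. Given $k<n$ and $0<\varepsilon\le 1/2$, let $\vartheta=C\varepsilon^{-2}\ln^4(2nU)$, with $C$ an absolute constant. We construct connected clusters and at most $\vartheta k$ positive springs between adjacent clusters. They reproduce the static flexibility for all balanced forces, up to a relative error $\varepsilon$ and a mass-weighted additive error $\vartheta/\lambda_{k+1}$. No model on $k$ clusters has an additive error below $(1-\varepsilon)/\lambda_{k+1}$. The reduced graph is a minor of the original one, and no spectral gap is assumed. For positive definite damping, we derive a priori frequency-response, $\mathcal H_\infty$ and $\mathcal H_2$ error bounds, with constants that depend on the damping. Finally, for a fixed number of terminals and fixed lower bounds on damping, terminal masses and frequency, a nonconstructive argument gives an accurate minor whose size is independent of the network.

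## I. INTRODUCTION

Mechanical structures and linearized power grids are commonly modeled as second-order systems on large graphs. A reduced model of such a system is most useful if it is a coarse version of the same network, in which each vertex stands for a connected region and each spring for an existing link. A basic question is how many vertices such a model needs for a prescribed accuracy. See [2] for a survey.

Second-order balanced truncation [3] does not retain the graph. A Laplacian can be restored by a change of coordinates [4], but its edges are then unrelated to the original ones. Kron reduction [5] keeps physical vertices, but generally produces a dense graph.

Clustering does retain the topology. It has been analyzed for almost equitable partitions [6], trees [7], reducible clusters [8], and weakly connected areas [9]. Cheng, Kawano and Scherpen [1] treat general second-order networks. They merge vertices hierarchically according to an $\mathcal H_2$ dissimilarity and evaluate the error afterwards from a Gramian. The edge weights of a given clustering are optimized in [10], and recent coarsening heuristics with error certificates appear in [11]. These results do not say how many clusters an arbitrary network needs.

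Related results exist in graph theory. Coarsening with spectral error certificates is developed in [12], and partitions into well-connected pieces in [13]. Closest to the present work, Li and Schild [14] show that a reweighted minor with $O(\varepsilon^{-2}d\log d)$ edges preserves the static flexibility on any given $d$-dimensional space of forces. An unbiased scheme of deletions and contractions is also proposed in [15]. For dynamics, accuracy on the slow subspace is not enough. It does not show that the vertices of a cluster move together, and it does not exclude heavy, weakly attached clusters that resonate at false low frequencies. This paper overcomes both difficulties.

First, we prove that every connected network has a reweighted contraction with at most $\vartheta k$ springs and additive error $\vartheta/\lambda_{k+1}$, in addition to a relative error $\varepsilon$ (Theorem 1). Up to the factor $\vartheta$ in size and in error, this matches the limit that rank imposes on every model with $k$ clusters. The construction is randomized and takes polynomially many operations.

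Second, we bound the dynamic error for every input matrix and every positive definite damping matrix, with constants that depend on the damping (Theorem 2). Masses, inputs and states are aggregated as in [1].

Third, for few terminals and arbitrarily stiff dampers, we remove all dependence on the size and spectrum of the network (Theorem 3). This result needs lower bounds on damping, terminal masses and frequency, and gives no explicit size.

Section II states the problem, and Section III introduces the operations on networks. Section IV contains the construction and the error analysis. Section V compares the result with Galerkin and Kron reduction on a lattice, and Section VI gives conclusions.

*Notation:* $\mathbf e_i$ is a unit vector, $\mathbf e_{ij}=\mathbf e_i-\mathbf e_j$, and $\mathbf 1$ is the all-ones vector. $A^+$, $\|A\|$ and $\|A\|_F$ denote the pseudoinverse, spectral norm and Frobenius norm, and $\|f\|_M^2=f^TMf$. Scalar functions of vectors and inequalities between vectors are entrywise. The letter $C$ denotes absolute constants that may change between occurrences.

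## II. PROBLEM FORMULATION

Let $\mathcal G$ be a connected undirected graph with $n\ge2$ vertices, spring constants $w_{ij}>0$ and Laplacian $L$. Consider

$$\boldsymbol\Sigma:\quad M\ddot x+D\dot x+Lx=Fu. \tag{1}$$

**Assumption 1.** *$M=\operatorname{diag}(\mu_1,\dots,\mu_n)\succ0$, and $D=D_0+\gamma L$, where $\gamma\ge0$ and $\alpha M\preceq D_0\preceq\kappa\alpha M$ for some $\alpha>0$ and $\kappa\ge1$.*

Every $D\succ0$ has this form with $\gamma=0$, so the dampers may lie on a different graph from the springs.

Let $L\phi_l=\lambda_lM\phi_l$, with $M$-orthonormal $\phi_l$ and $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. Define

$$U=\max\Big\{\frac{\max\mu_i}{\min\mu_i},\frac{\max w_{ij}}{\min w_{ij}}\Big\},\qquad N=2nU,\qquad \ell=\ln N .$$

**Definition 1.** *A **reweighted contraction** of $\mathcal G$ is a pair $(P,\hat L)$. Here $P\in\{0,1\}^{n\times r}$ is the characteristic matrix of a partition into $r$ clusters, each connected in $\mathcal G$. The matrix $\hat L$ is the Laplacian of a connected, positively weighted graph on the clusters, whose edges join only clusters that are adjacent in $\mathcal G$.*

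The associated reduced model is

$$\hat{\boldsymbol\Sigma}:\quad \hat M\ddot z+\hat D\dot z+\hat Lz=P^TFu,\qquad \hat x=Pz, \tag{2}$$

with $\hat M=P^TMP$ and $\hat D=P^TD_0P+\gamma\hat L$. The choice $\hat L=P^TLP$ gives the Galerkin model of [1]. Section V shows that other spring constants must be allowed.

**Definition 2.** *Let $0<\varepsilon<1$. The pair $(P,\hat L)$ is **$(\varepsilon,\tau)$-accurate** if*

$$\big|b^TP\hat L^+P^Tb-b^TL^+b\big|\le\varepsilon\,b^TL^+b+\tau\,b^TM^{-1}b\qquad\text{for all } b\perp\mathbf 1. \tag{3}$$

**Problem 1.** *Find an $(\varepsilon,\tau)$-accurate reweighted contraction with few springs and small $\tau$, and bound the error between $\boldsymbol\Sigma$ and $\hat{\boldsymbol\Sigma}$.*

## III. CONTRACTION-BASED MODEL REDUCTION

We first record what an accurate contraction preserves and how accurate it can be. Put

$$\Delta=M^{-1/2}LM^{-1/2},\quad \hat\Delta=\hat M^{-1/2}\hat L\hat M^{-1/2},\quad J=M^{1/2}P\hat M^{-1/2},$$

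so that $J^TJ=I$. The matrices $X=\Delta^+$ and $\hat X=J\hat\Delta^+J^T$ both annihilate $M^{1/2}\mathbf 1$, and (3) is equivalent to

$$(1-\varepsilon)X-\tau I\preceq\hat X\preceq(1+\varepsilon)X+\tau I. \tag{4}$$

**Proposition 1.** *The model (2) satisfies Assumption 1, and its spring graph is a minor of $\mathcal G$. If $(P,\hat L)$ is $(\varepsilon,\tau)$-accurate, the eigenvalues of $\hat\Delta$ satisfy*

$$|\hat\lambda_l^{-1}-\lambda_l^{-1}|\le\varepsilon\lambda_l^{-1}+\tau,\qquad 2\le l\le r .$$

*If also $r<n$, then $\tau\ge(1-\varepsilon)/\lambda_{r+1}$.*

*Proof.* The first claim follows from the definitions. The others follow from (4) by the min-max principle. For the last one, the $r$-th largest eigenvalue of $X$ is $1/\lambda_{r+1}$, whereas that of $\hat X$ is zero. □

In particular, planar networks remain planar and trees remain trees. The lower bound on $\tau$ uses only rank, so it also holds for disconnected clusters and negative springs.

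The construction works relative to a set $\mathcal A$ of vertices, called *anchors*. An *anchored contraction* $(P,\tilde L)$ is defined as in Definition 1, with two changes: the anchors lie in distinct clusters, and the graph may be disconnected provided each component contains an anchor. With it we associate:

- the Green matrix $G$, which is the inverse of the non-anchor block of $\tilde L$, padded with zeros;
- the extension matrix $H$, where $Hf$ equals $f\in\mathbb R^{\mathcal A}$ on the anchors and $\tilde LHf$ vanishes elsewhere;
- the Kron-reduced Laplacian $S=H^T\tilde LH$.

Vectors and matrices indexed by clusters are identified with their lifts $Pz$, $PH$ and $PGP^T$. The vector $y=GM\mathbf 1$ is the *sag*: the deflection of the network under its own weight when the anchors are fixed. By the maximum principle, $H$ is row stochastic and $0\le G_{pi}\le G_{ii}$. We write

$$\Gamma_p(f)=\tfrac12\sum_q w_{pq}(f_p-f_q)^2$$

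for the local energy in the graph under consideration, so that $\sum_p\Gamma_p(f)=f^T\tilde Lf$.

**Lemma 1.** *An anchored contraction has the following properties.*

1) *If $g$ vanishes on the anchors, then $(Hf+g)^T\tilde L(Hf+g)=f^TSf+g^T\tilde Lg$ and $\|g\|_M^2\le\|y\|_\infty\, g^T\tilde Lg$. Moreover, $G\preceq\|y\|_\infty M^{-1}$.*

2) *If the graph is connected and $b\perp\mathbf 1$, then*
$$b^TP\tilde L^+P^Tb=b^TGb+b^THS^+H^Tb. \tag{5}$$

3) *For every $f\in\mathbb R^{\mathcal A}$,*
$$\sum_{i=1}^n\sum_{j\in\mathcal A}\mu_iH_{ij}\big(f_j-(Hf)_i\big)^2=2\sum_py_p\Gamma_p(Hf). \tag{6}$$

*Proof.* The identity in 1) holds because $g^T\tilde LHf=0$. The matrix $GM$ is nonnegative with row sums $y$, so its spectral radius is at most $\|y\|_\infty$. This gives both inequalities. For 2), maximize $2b^Tz-z^T\tilde Lz$ over $z=Hf+g$. For 3), the vector $H(f^2)-(Hf)^2$ vanishes on the anchors, and $\tilde L$ maps it to $2\Gamma(Hf)$ elsewhere. It therefore equals $2G\Gamma(Hf)$ on the clusters. Summing against the masses gives (6). □

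Two operations will be used. The first changes one spring and is the basic step in [14], [15]. For an edge $e=\{p,q\}$, define

$$a_e=\sqrt{w_e}\,G\mathbf e_{pq},\qquad c_e=\sqrt{w_e}\,H^T\mathbf e_{pq},\qquad\rho_e=w_e\mathbf e_{pq}^TG\mathbf e_{pq}\in[0,1],$$

and let $\theta_e=1/\max\{\rho_e,1-\rho_e\}\le2$.

**Lemma 2.** *For either sign of $\theta=\pm\theta_e$, the edge $e$ can be reweighted, deleted or contracted so that the result is an anchored contraction with*

$$G'=G-\theta a_ea_e^T,\qquad H'=H-\theta a_ec_e^T,\qquad S'=S+\theta c_ec_e^T. \tag{7}$$

*At least one of the two signs removes the edge.*

*Proof.* Multiply $w_e$ by $1+\zeta$, where $\zeta=\theta/(1-\theta\rho_e)\in[-1,\infty]$. For finite $\zeta$, (7) is the Sherman–Morrison formula. The value $\zeta=\infty$ means contraction and follows by taking a limit.

If $\rho_e\ge1/2$, the positive sign contracts the edge. It does not merge two anchors, since an edge between anchors has $\rho_e=0$. If $\rho_e\le1/2$, the negative sign deletes the edge, and the non-anchor block remains nonsingular because $\rho_e<1$. □

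After a contraction, loops are discarded and parallel springs are combined. The second operation changes all springs. For a vector $v\ge0$, let $\tilde L[v]$ be the Laplacian with weights

$$w_{pq}\,\frac{v_p-v_q}{\ln(1+v_p)-\ln(1+v_q)},$$

where the quotient is $1+v_p$ if $v_p=v_q$. We call this *stiffening by $v$*.

**Lemma 3.** *We have $\tilde L[v]\ln(\mathbf 1+v)=\tilde Lv$, and*

$$0\le f^T(\tilde L[v]-\tilde L)f\le\sum_pv_p\Gamma_p(f).$$

*Proof.* The identity holds edge by edge. The quotient is the logarithmic mean of $1+v_p$ and $1+v_q$, so it lies between $1$ and $1+(v_p+v_q)/2$. □

Thus stiffening replaces a large deflection by its logarithm, at an energy cost that is only linear in the deflection.

## IV. SELECTION OF CLUSTERS AND SPRING CONSTANTS

The construction has three stages. Section IV-A chooses anchors and stiffens the springs so that the anchors hold the whole network. Section IV-B merges clusters while keeping each vertex attached to anchors that move like it. Section IV-C stiffens once more to remove false slow modes. The dynamic error is treated in Section IV-D.

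Scaling $M$ or $L$ scales $\tau$ in (3) in the same way as $1/\lambda_{k+1}$. During the construction we may therefore assume $1\le\mu_i,w_{ij}\le U$. Fix $1\le k<n$ and $0<\varepsilon\le1/4$, and put

$$\lambda=\lambda_{k+1}\le N,\qquad\mathcal W=\operatorname{span}(\phi_1,\dots,\phi_k).$$

We use two concentration inequalities for symmetric matrices of size $p$.

*Matrix Chernoff* [16]: If $0\preceq Y_j\preceq RI$ are independent and $\sum_j\mathbb EY_j=I$, then $\|\sum_jY_j-I\|>1/2$ has probability at most $2p\,e^{-1/(12R)}$.

*Matrix Freedman* [17]: Let $Y_t$ be a martingale with increments of norm at most $R$, and let $W_t$ be the sum of the conditional second moments of the increments up to time $t$. Then

$$\mathbb P\big(\exists t:\ \|Y_t-Y_0\|\ge\varepsilon,\ \|W_t\|\le V\big)\le2p\exp\Big(\frac{-\varepsilon^2/2}{V+R\varepsilon/3}\Big).$$

### A. Anchor Vertices

A single vertex may be too weakly attached to hold the mass around it. The next lemma strengthens a few vertices while changing the slow modes only slightly.

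**Lemma 4.** *There are a set $\mathcal A$ with $2\le|\mathcal A|\le Ck\ell$ and a vector $0\le v\le N\mathbf 1$ such that $L_1=L[\varepsilon v]$ satisfies*

$$f^TL_1f\le(1+2\varepsilon)f^TLf\qquad\text{for all }f\in\mathcal W, \tag{8}$$

*and its sag is at most $\tau_1=C_1\ell^3/(\varepsilon\lambda)$, where $C_1\ge1$ is absolute.*

*Proof.* Let $T=\ell/\lambda$, and define the row stochastic matrices

$$K=e^{-TM^{-1}L},\qquad\bar K=\frac1T\int_0^Te^{-tM^{-1}L}\,dt .$$

They satisfy $L\bar K=M(I-K)/T$.

Let $K'$ be the truncation of $K$ to its first $k$ modes. The entries of $K-K'$ have modulus at most $e^{-T\lambda}\sqrt U\le1/n$, so the rows of $K'$ have $1$-norm at most $2$. Among these rows, choose a basis of maximal volume. By Cramer's rule, every row is a combination of these at most $k$ rows with coefficients in $[-1,1]$. Hence

$$\sum_j\max_iK_{ij}\le2k+1. \tag{9}$$

For each vertex $j$, let $Y_j\succeq0$ be block diagonal with the following three blocks:

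- the matrix of $f\mapsto\mu_jf_j^2$ in the basis $\phi_1,\dots,\phi_k$;
- the matrix of $f\mapsto\sum_i\bar K_{ij}\Gamma_i(f)$ in the basis $\phi_l/\sqrt{\lambda_l}$, $2\le l\le k$;
- $\operatorname{diag}(K_{1j},\dots,K_{nj})$.

Then $\sum_jY_j=I$. Bounding the first two blocks by their traces and the third by (9) gives $\sum_j\|Y_j\|\le5k$.

We sample by importance, as in [18]. Let $\pi_j=\min\{1,48\ell\|Y_j\|\}$. Independently for each $j$, set $\xi_j=1/\pi_j$ with probability $\pi_j$, and $\xi_j=0$ otherwise. Terms with $\pi_j=1$ are deterministic and can be split into small summands. By the Chernoff and Markov inequalities, with probability at least $0.8$,

$$\tfrac12I\preceq\sum_j\xi_jY_j\preceq\tfrac32I \tag{10}$$

and $\xi$ has at most $Ck\ell$ nonzero entries. Fix such an outcome. Let $\mathcal A$ be the support of $\xi$, enlarged to two vertices if necessary, and put $v=\bar K\xi$. Since $\|Y_j\|\ge\mu_j/\sum_i\mu_i\ge1/N$, we have $0\le v\le N\mathbf 1$. The second block of (10) and Lemma 3 give (8).

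To bound the sag, let $\psi=\mathbf 1+\ln(\mathbf 1+\varepsilon v)$. Its entries lie in $[1,2\ell]$, and Lemma 3 gives

$$L_1\psi=\frac\varepsilon TM(\xi-K\xi).$$

Summing the elementary inequality $(\psi_p-\psi_q)(f_p^2/\psi_p-f_q^2/\psi_q)\le(f_p-f_q)^2$ over the weighted edges shows that $\sum_i(L_1\psi)_if_i^2/\psi_i\le f^TL_1f$. The third block of (10) gives $K\xi\le2\cdot\mathbf 1$. Therefore, for every $f$,

$$\sum_j\mu_j\xi_jf_j^2\le2\ell\Big(\frac T\varepsilon f^TL_1f+2\|f\|_M^2\Big). \tag{11}$$

Now let $f$ vanish on $\mathcal A$. Write $f=f'+f''$, with $f'\in\mathcal W$ and $f''$ $M$-orthogonal to $\mathcal W$. From $L\preceq L_1$ and (8),

$$\|f''\|_M^2\le\lambda^{-1}f^TL_1f,\qquad f''^TL_1f''\le6f^TL_1f .$$

On $\mathcal A$ we have $f'=-f''$. The first block of (10), followed by (11) for $f''$, yields

$$\|f'\|_M^2\le2\sum_j\mu_j\xi_j(f_j'')^2\le\frac{C\ell^2}{\varepsilon\lambda}f^TL_1f .$$

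Hence the smallest eigenvalue $\lambda_*$ of the non-anchor block $A_*$ of $M^{-1}L_1$ is at least $\varepsilon\lambda/(C\ell^2)$. The entries of $e^{-tA_*}\mathbf 1$ are at most $\min\{1,Ne^{-t\lambda_*}\}$. The sag is the integral of this vector over $t\ge0$, so it is at most $(1+\ell)/\lambda_*$. □

### B. Hierarchical Contraction

The operations of Lemma 2 change the weight $H_{ij}$ with which vertex $i$ follows anchor $j$. We need to know that few springs have a large influence on it. The following estimate is in the spirit of the localization of electrical flows [19].

**Lemma 5.** *In an anchored contraction, for every cluster $i$, anchor $j$ and $\nu>0$,*

$$\sum_e|a_e(i)c_e(j)|\le\tfrac12(H_{ij}+2\nu)\ln\Big[\Big(1+\frac{G_{ii}S_{jj}}\nu\Big)\Big(1+\frac1\nu\Big)\Big]. \tag{12}$$

*Proof.* The left side is zero if $i$ contains an anchor or if $S_{jj}=0$. Otherwise, define the positive vectors

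$$g=G\mathbf e_i+\frac\nu{S_{jj}}\mathbf 1,\qquad h=H\mathbf e_j+\nu\mathbf 1 .$$

For $e=\{p,q\}$ we have $a_e(i)c_e(j)=w_e(g_p-g_q)(h_p-h_q)$. These terms sum to $g^T\tilde Lh=0$. The sum of their moduli is therefore twice the sum of their negative parts. With $A=g_ph_q$ and $B=g_qh_p$,

$$-(g_p-g_q)(h_p-h_q)\le(\sqrt A-\sqrt B)^2\le\tfrac14(A-B)\ln(A/B),$$

and the last expression is nonnegative. Put $\psi=\ln(g/h)$, so that $\ln(A/B)=\psi_p-\psi_q$. Summation by parts gives

$$\sum_e|a_e(i)c_e(j)|\le\tfrac12\sum_p\psi_p\chi_p,\qquad\chi_p=h_p(\tilde Lg)_p-g_p(\tilde Lh)_p .$$

Since $\tilde Lg=\mathbf e_i-\sum_{l\in\mathcal A}H_{il}\mathbf e_l$ and $\tilde Lh=\sum_{l\in\mathcal A}S_{lj}\mathbf e_l$, we obtain

$$\chi=H_{ij}\mathbf e_{ij}+\nu\tilde Lg-\frac\nu{S_{jj}}\tilde Lh .$$

Thus $\mathbf 1^T\chi=0$ and $\|\chi\|_1\le2(H_{ij}+2\nu)$. It follows that $\psi^T\chi\le(H_{ij}+2\nu)(\max\psi-\min\psi)$. By the maximum principle, $\max\psi-\min\psi$ is at most the logarithm in (12). □

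Let $G_1,H_1,S_1$ belong to $L_1$ with singleton clusters, and let $d=|\mathcal A|$. For an anchored contraction with extension matrix $H$, define $Q$ by

$$f^TQf=\sum_{i=1}^n\sum_{j\in\mathcal A}\mu_iH_{ij}\big(f_j-(H_1f)_i\big)^2 .$$

This form measures the dissimilarity between each vertex and the anchors it currently follows. It is linear in $H$, and (6) gives

$$f^TQf=\|Hf-H_1f\|_M^2+2\sum_py_p\Gamma_p(Hf). \tag{13}$$

In particular, its initial value satisfies $Q_1\preceq2\tau_1S_1$.

For a matrix $A$ indexed by anchors, write $A^\circ=(S_1^+)^{1/2}A(S_1^+)^{1/2}$. We monitor

$$Z=\operatorname{diag}\big(S^\circ,\ Q^\circ/(2\tau_1)\big),$$

whose initial value satisfies $0\preceq Z_1\preceq I$. Call the contraction *regular* if

$$\|Z-Z_1\|\le\varepsilon\qquad\text{and}\qquad\sum_{i=1}^nG_{ii}\le10n^2 .$$

Let $R_{ij}$ be the matrix of the form $f\mapsto(f_j-(H_1f)_i)^2$, and define the *influence* of an edge by

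$$B_e=\operatorname{diag}\Big((c_ec_e^T)^\circ,\ \frac1{2\tau_1}\sum_{i,j}\mu_i|a_e(i)c_e(j)|R_{ij}^\circ\Big).$$

A *step* chooses $e$ uniformly among the edges for which $\operatorname{tr}B_e$ is at most twice its average, and applies Lemma 2 with a fair random sign.

**Lemma 6.** *Let $n_0=\lceil C_2\varepsilon^{-2}\ell^3d\rceil$, with $C_2$ a sufficiently large absolute constant. Starting from $L_1$, perform steps until at most $n_0$ edges remain or regularity fails. With probability at least $0.7$, the final contraction is regular.*

*Proof.* We first bound the total influence in a regular contraction. The weights of $L_1$ lie in $[1,UN]$, so its effective resistances are at most $n$. This gives

$$(G_1)_{ii}\le n,\qquad R_{ij}\preceq nS_1,\qquad(S_1)_{jj}\le N^2 .$$

By regularity, $G_{ii}S_{jj}\le N^7$. Lemma 5 with $\nu=N^{-4}$ then yields

$$\sum_e|a_e(i)c_e(j)|\le9\ell\,(H_{ij}+2N^{-4}).$$

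We also have $\sum_{i,j}\mu_iR_{ij}^\circ\preceq N^3I$, $1/\tau_1\le N$, $\sum_ec_ec_e^T=S$ and $Z\preceq2I$. Together these give

$$\sum_eB_e\preceq\Lambda I,\qquad\Lambda=27\ell. \tag{14}$$

By (7), a step changes $Z$ by $\pm\theta_eE_e$, where $E_e$ does not depend on the sign and $-B_e\preceq E_e\preceq B_e$. Hence $Z$ is a martingale. Writing $E_e=B_e^{1/2}E'B_e^{1/2}$ with $\|E'\|\le1$ shows that $E_e^2\preceq\|B_e\|B_e$.

Suppose $n_e>n_0$ edges remain. At least half of them are eligible, and by (14) each eligible edge has $\|B_e\|\le4d\Lambda/n_e$. The increment of $Z$ therefore has norm at most $8d\Lambda/n_0$. Its conditional second moment is at most

$$4\cdot\frac{4d\Lambda}{n_e}\cdot\frac2{n_e}\sum_eB_e\preceq\frac{32d\Lambda^2}{n_e^2}I .$$

Each step lowers $n_e$ with probability at least $1/2$, and no step raises it. The expected sum of $n_e^{-2}$ over all steps is thus at most $2/n_0$. With probability at least $0.9$, the conditional second moments sum to at most $640d\Lambda^2/n_0$ in norm. For large $C_2$, the Freedman inequality bounds by $0.1$ the probability that this happens and $\|Z-Z_1\|$ nevertheless exceeds $\varepsilon$.

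Finally, (7) shows that $\sum_iG_{ii}$ is a nonnegative martingale with initial value at most $n^2$. By the maximal inequality, it ever exceeds $10n^2$ with probability at most $0.1$. □

### C. The Reduced Network

The clusters produced by Lemma 6 may still have a very large sag. However, (13) shows that they carry little elastic energy wherever this happens, so a second stiffening is cheap. Algorithm 1 summarizes the procedure.

---

**Algorithm 1** Topology-Preserving Reduction

**Input:** $M$, $L$, $k$, $\varepsilon$  **Output:** $P$, $\hat L$

1: Sample $\mathcal A$ and $v$ as in Lemma 4, repeating until (10) and the size bound hold

2: $L_1\leftarrow L[\varepsilon v]$

3: Run the process of Lemma 6, restarting from $L_1$ if regularity fails

4: Let $(P,L_2)$ be the result, and let $y_2$ be its sag

5: $\hat L\leftarrow L_2[\varepsilon y_2/\tau_1]$

---

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every connected network with positive masses, every $1\le k<n$ and every $0<\varepsilon\le1/2$, put*

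$$\vartheta=C\varepsilon^{-2}\ln^4(2nU).$$

*Then the network has an $(\varepsilon,\vartheta/\lambda_{k+1})$-accurate reweighted contraction with at most $\vartheta k$ springs, and hence at most $\vartheta k+1$ clusters. It can be computed from $M$ and $L$ with one eigendecomposition and an expected polynomial number of real arithmetic operations, exponentials and logarithms.*

*Proof.* It suffices to show, for $\varepsilon\le1/4$, that Algorithm 1 gives relative error $C\varepsilon$, since $\varepsilon$ can then be divided by a constant. The subscript $2$ refers to $(P,L_2)$, and hats refer to $(P,\hat L)$.

There are at most $n_0\le Ck\ell^4/\varepsilon^2$ springs. Both random stages succeed with constant probability. Each run of the second takes $O(n^2)$ steps in expectation, and each step takes polynomially many operations. Regularity gives

$$(1-\varepsilon)S_1\preceq S_2\preceq(1+\varepsilon)S_1,\qquad Q_2\preceq4\tau_1S_1. \tag{15}$$

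The first relation shows that all anchors lie in one component. The reduced graph is therefore connected.

We next estimate the effect of the second stiffening. Regularity also gives $\|y_2\|_\infty\le10n^2U\le N^3$. By Lemma 3, the new sag is exactly

$$\hat y=\frac{\tau_1}\varepsilon\ln\Big(\mathbf 1+\frac{\varepsilon y_2}{\tau_1}\Big)\le\tau_2\mathbf 1,\qquad\tau_2=\frac{6\ell\tau_1}\varepsilon. \tag{16}$$

Lemma 3, (13) and (15) imply

$$(H_2f)^T\hat L(H_2f)\le f^TS_2f+\frac\varepsilon{2\tau_1}f^TQ_2f\le f^TS_2f+2\varepsilon f^TS_1f. \tag{17}$$

The extension $\hat Hf$ minimizes energy, and $\hat L\succeq L_2$. Thus

$$(1-\varepsilon)S_1\preceq S_2\preceq\hat S\preceq(1+3\varepsilon)S_1. \tag{18}$$

The vector $H_2f-\hat Hf$ vanishes on the anchors. By Lemma 1, (17) and (18), its $\hat L$-energy is at most $2\varepsilon f^TS_1f$. By (16), its squared $M$-norm is at most $2\varepsilon\tau_2f^TS_1f$. Also, (13) and (15) give $\|H_2f-H_1f\|_M^2\le4\tau_1f^TS_1f$. Consequently,

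$$\|\hat Hf-H_1f\|_M^2\le6\varepsilon\tau_2\,f^TS_1f. \tag{19}$$

It remains to compare the flexibilities. Let $b\perp\mathbf 1$ with $b^TM^{-1}b=1$, and define $p,\hat p\ge0$ by

$$p^2=b^TH_1S_1^+H_1^Tb,\qquad\hat p^2=b^T\hat HS_1^+\hat H^Tb .$$

By duality, (19) implies $|p-\hat p|^2\le6\varepsilon\tau_2$. Hence

$$|\hat p^2-p^2|\le\varepsilon p^2+(1+\varepsilon^{-1})|\hat p-p|^2\le\varepsilon p^2+12\tau_2 .$$

Apply (5) to both networks. The Green terms lie in $[0,\tau_2]$ by Lemma 1. By (18), replacing $\hat S^+$ with $S_1^+$ changes the other term by at most $3\varepsilon\hat p^2$. Since $p^2\le b^TL_1^+b\le b^TL^+b$, we obtain

$$|b^TP\hat L^+P^Tb-b^TL_1^+b|\le C\varepsilon\,b^TL^+b+C\tau_2. \tag{20}$$

Finally, (8) gives

$$b^TL^+b\ge b^TL_1^+b\ge\max_{f\in\mathcal W}\big(2b^Tf-(1+2\varepsilon)f^TLf\big)\ge\frac{b^TL^+b-\lambda^{-1}}{1+2\varepsilon}.$$

Together with (20) and $\tau_2=6C_1\ell^4/(\varepsilon^2\lambda)$, this proves the theorem. □

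**Remark 1.** *By Proposition 1, $k$ clusters never give $\tau<(1-\varepsilon)/\lambda_{k+1}$. For fixed $\varepsilon$, requiring connected clusters, positive springs, sparsity and the original adjacency therefore costs at most a polylogarithmic factor in size and in additive error.*

### D. Error Analysis

Define the mass-normalized transfer matrices

$$\eta(s)=M^{1/2}(s^2M+sD+L)^{-1}M^{1/2},$$
$$\hat\eta(s)=M^{1/2}P(s^2\hat M+s\hat D+\hat L)^{-1}P^TM^{1/2}.$$

With $\bar F=M^{-1/2}F$, the transfer matrix from $u$ to $M^{1/2}(x-\hat x)$ is $(\eta-\hat\eta)\bar F$. The next theorem applies in particular with $\tau=\vartheta/\lambda_{k+1}$.

**Theorem 2.** *Under Assumption 1, let $(P,\hat L)$ be an $(\varepsilon,\tau)$-accurate reweighted contraction. For $\omega>0$ and $q=1+\sqrt\kappa+\omega/\alpha$,*

$$\|\eta(\mathrm i\omega)-\hat\eta(\mathrm i\omega)\|\le4q^2\Big(\frac\varepsilon{\lambda_2+q\alpha\omega}+\tau\Big). \tag{21}$$

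*If $\delta=\alpha^2(\varepsilon/\lambda_2+\tau)\le1$, then, for every $F$,*

$$\|\eta-\hat\eta\|_{\mathcal H_\infty}\le\frac{9\kappa}{\alpha^2}\delta^{1/3},\qquad\|(\eta-\hat\eta)\bar F\|_{\mathcal H_2}\le\frac{11\kappa}{\alpha^{3/2}}\delta^{1/3}\|\bar F\|_F. \tag{22}$$

*Proof.* For $\sigma>0$, let $R=(\Delta+\sigma I)^{-1}$ and $\hat R=J(\hat\Delta+\sigma I)^{-1}J^T$. With $\varphi(t)=t/(1+\sigma t)$, we have $R-\hat R=\varphi(X)-\varphi(\hat X)$. The function $\varphi$ is operator monotone, concave and $1$-Lipschitz on $[0,\infty)$. Applying it to $\hat X\preceq(1+\varepsilon)X+\tau I$ and to $(1-\varepsilon)X\preceq\hat X+\tau I$ shows that (4) also holds for $\varphi(X)$ and $\varphi(\hat X)$. Hence

$$\|R-\hat R\|\le\frac\varepsilon{\lambda_2+\sigma}+\tau. \tag{23}$$

Put $s=\mathrm i\omega$, $g=1+\gamma s$, $\bar D=M^{-1/2}D_0M^{-1/2}$ and $B=s^2I+s\bar D-g\sigma I$. The identities $g\eta=R(I-B\eta)$ and $g\hat\eta=(I-\hat\eta B)\hat R$ give

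$$\eta-\hat\eta=g^{-1}(I-\hat\eta B)(R-\hat R)(I-B\eta). \tag{24}$$

If $x=\eta f$ or $x=\hat\eta f$, taking the imaginary part of $x^*f$ shows that $\omega x^*\bar Dx\le\|x\|\|f\|$. Therefore

$$\|x\|\le\frac{\|f\|}{\alpha\omega},\qquad\omega\|\bar Dx\|\le\sqrt\kappa\,\|f\|. \tag{25}$$

Since $\hat\eta$ and $B$ are complex symmetric, each outer matrix factor in (24) has norm at most $q+|g|\sigma/(\alpha\omega)$. Choosing $\sigma=q\alpha\omega/|g|$ and using $|g|\ge1$ proves (21). In particular, the poles at zero cancel, and $\eta-\hat\eta$ is stable.

For (22), let $\sigma\to0$ in (24), and put $\omega_*=\alpha\delta^{-1/3}$. For $\omega\le\omega_*$, we have $q\le3\sqrt\kappa\,\delta^{-1/3}$, and the error is at most $q^2\delta/\alpha^2$. For $\omega\ge\omega_*$, it is at most $2/(\alpha\omega_*)$ by (25). This proves the $\mathcal H_\infty$ bound.

An impulse response dissipates at most its initial kinetic energy. Thus $s\eta\bar F$ and $s\hat\eta\bar F$ have $\mathcal H_2$-norm at most $\|\bar F\|_F/\sqrt{2\alpha}$. The frequencies $|\omega|\ge\omega_*$ consequently contribute at most $\sqrt2\,\alpha^{-3/2}\delta^{1/3}\|\bar F\|_F$ to the $\mathcal H_2$ error. On $|\omega|\le\omega_*$, the $L^2(d\omega/2\pi)$-norm of $(I-s^2\eta-s\bar D\eta)\bar F$ is at most

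$$\Big((1+\sqrt\kappa)\sqrt{\omega_*}+\frac{\omega_*}{\sqrt{2\alpha}}\Big)\|\bar F\|_F\le3\sqrt{\kappa\alpha}\,\delta^{-1/3}\|\bar F\|_F .$$

There the product of the other factors in (24) has norm at most $3\sqrt\kappa\,\delta^{2/3}/\alpha^2$. Adding the two contributions proves the $\mathcal H_2$ bound. □

**Remark 2.** *The rank obstruction also holds at each frequency. On the first $r+1$ eigenvectors of $\Delta$, the matrix $\eta(\mathrm i\omega)^{-1}$ has norm at most $|g|\lambda_{r+1}+\omega^2+\kappa\alpha\omega$. Every model with $\hat x=Vz$ and $z\in\mathbb R^r$ therefore has an error at least the reciprocal of this number.*

Theorem 1 serves all inputs and all vertex outputs, so its size must grow with the number of slow modes. If only a few vertices are driven and observed, this dependence disappears, even for arbitrarily stiff dampers.

Let $\mathcal N(m,\alpha)$ be the class of networks (1) in which $D$ is the Laplacian of any damper graph plus a diagonal matrix that is at least $\alpha M$, and in which $m$ designated terminals have mass at least $1$. Let $\eta_T$ be the transfer matrix from terminal forces to terminal positions. A *retuned minor* is obtained by deleting and contracting springs and dampers, without merging terminals. The remaining elements keep their types but receive new values, as do the masses and grounded dampers.

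**Theorem 3.** *For every $m$ and all $\alpha,\omega_0,\varepsilon>0$, there is an integer $r$ such that every network in $\mathcal N(m,\alpha)$ has a retuned minor in $\mathcal N(m,\alpha)$ with at most $r$ vertices and*

$$\sup_{\omega\ge\omega_0}\|\eta_T(\mathrm i\omega)-\hat\eta_T(\mathrm i\omega)\|\le\varepsilon .$$

*Proof.* We use the labeled graph minor theorem [20]. In any infinite sequence of finite graphs with vertex and edge labels from a finite set, some graph is a minor of a later one. Here each edge is represented by an edge with its label, and each vertex by a connected set containing a vertex with its label.

Put $\tilde D=M^{-1/2}DM^{-1/2}$. The argument for (25) gives $\|\eta\|\le1/(\alpha\omega)$ and $\|\tilde D^{1/2}\eta\|^2\le1/(\alpha\omega^2)$. Since $d\eta/ds=-\eta(2sI+\tilde D)\eta$, the terminal responses are uniformly bounded and equicontinuous on $[\omega_0,\infty)$, and they tend uniformly to zero. By the Arzelà–Ascoli theorem, they can be covered by finitely many sets of diameter at most $\varepsilon$.

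Suppose no $r$ works. Choose networks $\boldsymbol\Sigma_1,\boldsymbol\Sigma_2,\dots$ such that none has an accurate retuned minor of order at most that of an earlier one. Infinitely many have responses in the same covering set. Label their edges as springs or dampers, label their terminals by number, and give all other vertices one further label. The cited theorem yields $i<j$ in this subsequence such that $\boldsymbol\Sigma_i$ is a retuned minor of $\boldsymbol\Sigma_j$. Their responses differ by at most $\varepsilon$, which is a contradiction. □

## V. CUBIC LATTICE EXAMPLE

Consider the $h\times h\times h$ grid with unit masses and springs, so that $n=h^3$. Its eigenvalues are

$$\sum_{l=1}^34\sin^2\Big(\frac{\pi j_l}{2h}\Big),\qquad0\le j_l<h .$$

Hence $4/h^2\le\lambda_2\le\pi^2/h^2$ and $\lambda_{k+1}\ge k^{2/3}\lambda_2/C$. We compare the sizes needed to reproduce $\lambda_2$ within a factor of two.

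For Galerkin clustering, let $f$ take at most $r$ values and have median zero. Then $f$ is a signed sum of fewer than $r$ indicators of level sets $A_l$, with coefficients $t_l$ and $|A_l|\le n/2$. Routing paths coordinate by coordinate shows that at least $|A_l|/h$ edges leave $A_l$. Therefore

$$f^TLf\ge\frac1h\sum_lt_l^2|A_l|\ge\frac{\|f\|^2}{rh}.$$

Thus $\hat L=P^TLP$ gives $\hat\lambda_2\ge1/(rh)$. Every choice of clusters needs $r\ge n^{1/3}/(2\pi^2)$.

For Kron reduction, suppose the mass is lumped equally on $r\ge2$ retained vertices. The diagonal entries of the reduced Laplacian are at most $6$. Testing with the centered indicator of one vertex gives $\hat\lambda_2\le12r/n$. Every choice of retained vertices therefore needs $r\ge n^{1/3}/6$.

The Galerkin model is too stiff, while the Kron model has false slow modes. In contrast, for large $n$, Theorem 1 with $k=\lceil C(\vartheta/\varepsilon)^{3/2}\rceil$ gives $\|\hat X-X\|\le2\varepsilon\|X\|$ using $O(\varepsilon^{-13/2}\ln^{10}n)$ springs. This comparison is asymptotic, and no numerical advantage at moderate $n$ is claimed.

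## VI. CONCLUSION

Every connected second-order network admits connected clusters and positive springs between adjacent clusters that attain the rank limit for static flexibility, up to a relative error $\varepsilon$ and a factor $O(\varepsilon^{-2}\ln^4(2nU))$ in size and additive error. The same contraction gives a priori dynamic bounds for every input matrix and every damping matrix satisfying Assumption 1. The main new tools are logarithmic stiffening and a bound on the total sensitivity of the extension matrix.

We have not shown that the powers of $\varepsilon$ and $\ell$, or the exponent $1/3$ in (22), are optimal. It remains open whether $\ell$ can be replaced by a function of $k$ alone, and how large the size in Theorem 3 must be.
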